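\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\ARI}{ARI}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\let\hat\widehat

\title{\bf The Query Complexity of Polynomial-Time\\ Active Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many pairwise constraints a polynomial-time method needs in order to learn a metric for clustering. The data come from a well-separated Gaussian mixture in $\R^p$ with an unknown shared covariance and an effective number of clusters at most $K$. For polynomially large sample size and separation, no query is needed if the metric is known or if computation is unlimited. In contrast, under the standard learning with errors assumption and for $K\ge p^{1/2+\epsilon}$, we prove that the query complexity of polynomial-time methods is $\Theta(Kp)$. Querying $3Kp$ random pairs gives exact recovery, whereas with $cKp$ adaptive queries every efficient method has adjusted Rand index $O(1/K)$. The constant $c$ is the same for every polynomial sample size and separation. In the worst case, active selection and augmentation by unlabeled data therefore save only a constant factor together. If the expert can answer arbitrary efficiently computable yes/no questions, the complexity is $\Theta(p\log K)$. The proof combines a lossy-mode reduction with a new small-ball estimate that holds for all forests of constraints at once.
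\end{abstract}

\section{Introduction}

Experts often cannot write down the notion of similarity that they use, although they can say whether two instances belong together. Metric learning converts such judgments into a Mahalanobis distance, which is then used to cluster the remaining data \cite{xing,rca}. Each judgment costs expert time, so the central question is how few of them suffice.

Two devices are used to lower this cost. One is to choose the pairs actively \cite{basu,xiong}. The other is to let the cluster structure of the unlabeled data narrow down the candidate metrics, in the spirit of \cite{bb}. Deng, Yuan, Fu and Qu \cite{deng} combine the two. They bound the error of metrics that are compatible with the unlabeled pairs, and they compare an entropy-based query rule with random and two-step selection for a given metric. How much the two devices can save when an efficient algorithm must also find the metric is not settled by their analysis.

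The theory of same-cluster queries suggests that the savings could be large. For $k$ clusters with a margin in a known metric, Ashtiani, Kushagra and Ben-David \cite{akb} solve an otherwise NP-hard problem with $O(k^2\log k+k\log n)$ queries, whatever the dimension. The lower bounds for efficient algorithms are much smaller. They are $\Omega(\log k+\log n)$ in \cite{akb}, and $k/\mathrm{polylog}\,k$ for approximate $k$-means under the exponential time hypothesis \cite{ailon}. Information-theoretic bounds are known for noisy similarities \cite{ms} and for unknown cluster-specific metrics \cite{bressan}. These use instances in which the data do not determine the target.

However, augmentation is meant for data that do determine the target, and there the obstacle is computational. Gaussian mixtures with an unknown shared covariance can be hard to learn without supervision \cite{dks,brst,gvv,ddw,dkklp}. These results say little about queries. Trying all answer sequences, as in \cite{akb}, turns polynomial hardness into a bound of only $\omega(\log p)$ queries. Azar and Nadler \cite{azar} give low-degree lower bounds for a sparse mixture with some labels, but the labels are sampled passively. An active learner chooses its questions after inspecting the whole dataset, and a reduction has to answer all of them.

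In this paper we obtain matching upper and lower bounds for Gaussian mixtures with a shared covariance, once the effective number of clusters $K$ is at least $p^{1/2+\epsilon}$. Assuming only the polynomial hardness of learning with errors (LWE), we show that $\Theta(Kp)$ pairwise queries are necessary and sufficient in polynomial time, although none is necessary statistically. The upper bound is attained by random pairs and a metric estimate that ignores the unlabeled data. Below the threshold, the output is essentially no better than a random partition. We also treat arbitrary yes/no feedback, and deduce an exponential gap between efficient and unrestricted learners for a problem with two classes.

The lower bound builds on three existing ideas. The hard mixtures are the parallel pancakes of \cite{dks,brst}. The passage from LWE samples to Gaussian vectors follows Gupte, Vafa and Vaikuntanathan \cite{gvv}. Replacing a random matrix by an indistinguishable one that loses most of the secret is the lossy-mode argument of Goldwasser, Kalai, Peikert and Vaikuntanathan \cite{gkpv}; see also \cite{bd}. These tools count bits, and the secret has only $O(p\log K)$ of them. The order $Kp$ requires a further argument, which shows that no adaptive rule finds new must-links much faster than random guessing.

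Section 2 sets up the model. Section 3 describes the hard mixtures and the plan of the lower bound, and Section 4 gives the matching algorithm. The theorems are stated in Section 5 and discussed in Section 6. All proofs are in the Supplementary Materials.

\section{Notation and Background}

Let $(x_i,\ell_i)$, $i=1,\dots,n$, be independent, with $P(\ell_i=\ell)=\omega_\ell$ and $x_i\mid\ell_i\sim N(\mu_{\ell_i},\Sigma)$ in $\R^p$. The labels range over a countable set, and $X$ is the matrix with rows $x_i^\top$. Write $\|v\|_A^2=v^\top Av$. The target metric is $A=\Sigma^{-1}$. We let $\cM(p,K,\Delta)$ be the class of such mixtures with
\[
\sum_\ell\omega_\ell^2\ge 1/K,\qquad \min_{\ell\ne\ell'}\|\mu_\ell-\mu_{\ell'}\|_A\ge\Delta .
\]
We call $1/\sum_\ell\omega_\ell^2$ the \emph{effective number of clusters}. The first inequality holds for every mixture with at most $K$ components.

A procedure knows $K$ and $\Delta$, sees $X$, and makes at most $B$ adaptive queries. A \emph{pairwise query} asks whether $\ell_i=\ell_j$, and a positive answer is a \emph{must-link}. A \emph{general query} is a polynomial-size circuit with one output bit, which the expert evaluates on $X$, $\Sigma$, all labels $\ell_i$ and all centers $\mu_{\ell_i}$. Triplet comparisons and questions about the weight of a feature are examples. A procedure is \emph{efficient} if it is computed by randomized circuits of size polynomial in $p$. As is customary in such reductions, real numbers are kept to polynomially many bits, and the exponentially small rounding errors are suppressed.

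Let $\cS$ and $\hat\cS$ be the sets of all pairs placed together by the true and the estimated partition. With $e_0=|\cS||\hat\cS|/\binom n2$, the adjusted Rand index \cite{ha} satisfies
\begin{equation}\label{ari}
\ARI=\frac{|\cS\cap\hat\cS|-e_0}{(|\cS|+|\hat\cS|)/2-e_0}\le\frac{2|\cS\cap\hat\cS|}{|\cS|+|\hat\cS|}.
\end{equation}
It equals $1$ for exact recovery and has mean $0$ for a randomly permuted partition.

Write $\T=\R/\Z$, $\varphi_\tau(x)=\exp(-\pi\|x\|^2/\tau^2)$ and $\varphi_\tau(L)=\sum_{x\in L}\varphi_\tau(x)$. The discrete Gaussian $D_{L,\tau}$ gives mass $\varphi_\tau(x)/\varphi_\tau(L)$ to $x\in L$. We put $G_\tau=N(0,\tau^2/(2\pi))$, which has density $\varphi_\tau/\tau$.

\medskip\noindent\textbf{LWE assumption.} \emph{For every constant $\gamma>0$ there is a polynomially bounded modulus $q=q(d)$ such that the following holds with $\alpha=d^{-\gamma}$. Let $s,b_1,b_2,\dots$ be independent and uniform in $\Z_q^d$, and let $\xi_i\sim G_\alpha$ independently. Then polynomial-size circuits have advantage $d^{-\omega(1)}$ in distinguishing polynomially many pairs $(b_i,\ b_i^\top s/q+\xi_i \bmod 1)$ from independent uniform elements of $\Z_q^d\times\T$.}

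\medskip\noindent
Regev \cite{regev} bases this assumption on the worst-case quantum hardness of approximating lattice problems within polynomial factors.

\section{Methodology}

\subsection{Mixtures with one relevant direction}\label{family}

Set
\[
r=p-1,\qquad \sigma=\log p,\qquad h=\sigma\sqrt r,\qquad M=K/h,\qquad \beta=1/\Delta .
\]
Let $\Pi$ be $D_{\Z^r,M}$ conditioned on $\|a\|\le M\sqrt r/2$. For $a\sim\Pi$ put $w=(a,1)\in\Z^p$. Let $P_a$ be the law on $\R^p\times\Z$ with density proportional to
\[
\varphi_\sigma(x)\,\varphi_\beta(w^\top x-\ell).
\]
Completing the square, with $\Gamma^2=\beta^2+\sigma^2\|w\|^2$, shows that $P_a$ is the Gaussian mixture with
\begin{equation}\label{params}
\ell\sim D_{\Z,\Gamma},\qquad \mu_\ell=\ell\sigma^2w/\Gamma^2,\qquad A=2\pi\left(I/\sigma^2+ww^\top/\beta^2\right).
\end{equation}
Its clusters are thin parallel layers, separated by the rank-one metric $ww^\top$. We write $\mathbb P$ for the experiment that draws $a\sim\Pi$ and then $n$ samples from $P_a$.

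\subsection{Decoupling the data from the metric}

In the simulations of \cite{deng}, the irrelevant features have a cluster structure of their own, so only the expert can say which clustering is intended. We use an extreme form of this situation. Under LWE, a sample from $P_a$ cannot be told apart from a decoy sample that is clustered along exponentially many directions. This remains true for an observer who knows $a$, and who can therefore play the expert.

The decoy depends on $a$ only through a short linear sketch. Guessing the sketch makes $X$ independent of $a$, at the price of a factor $\exp(p^\epsilon)$ in probabilities. It then suffices to show that success has probability $e^{-\Omega(p)}$ when $X$ and $a$ are independent.

\subsection{Controlling adaptive queries through forests}

Must-links that are not implied by transitivity form a forest on the instances. For $m$ proportional to $p$, we show that \emph{every} forest with $m$ edges consists of must-links with probability at most $(C/K)^m$ over $a$. A procedure with budget $B$ has at most $\binom Bm\le(eB/m)^m$ answer sequences that end in an $m$th must-link. It is therefore unlikely to find $m$ of them unless $B$ is of order $Km$. Sampling pairs from the output partition extends this argument to the ARI.

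The forest bound is a small-ball estimate at the scale of single integers, so it does not follow from a Gaussian approximation. It is related to leftover hash lemmas for discrete Gaussians \cite{aghs,ar}. Here, however, it must hold for linearly many constraints and for all $n^{O(m)}$ forests, with only a constant loss per edge. We take a moment of order $\log n$, which exchanges the roles of the data and the metric, and then use a Fourier argument of the Littlewood--Offord type \cite{halasz,rv}.

\section{Algorithm and implementation}

The upper bound is attained by a passive method whose metric step is relevant component analysis \cite{rca}. The instances are exchangeable, so fixed disjoint pairs are equivalent to random disjoint pairs.

\medskip\noindent\textbf{Algorithm 1} (passive metric learning).
\begin{enumerate}
\item (\emph{Query}) Query the pairs $(2t-1,2t)$ for $t=1,\dots,3Kp$. Keep the first $2p$ must-links, and report failure if there are fewer.
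\item (\emph{Metric}) Put $\hat\Sigma=(4p)^{-1}\sum(x_i-x_j)(x_i-x_j)^\top$, summed over the kept pairs, and $\hat A=\hat\Sigma^{-1}$.
\item (\emph{Clustering}) Join $i$ and $j$ if $\|x_i-x_j\|_{\hat A}\le16\sqrt p$, and return the connected components.
\end{enumerate}
The algorithm uses $O(n^2p)$ arithmetic operations.

\section{Theory}

All limits are taken as $p\to\infty$. We use the following conditions.
\begin{enumerate}
\item[(I)] The integers $K\ge2$ and $n\ge6Kp$ and the separation $\Delta\ge40\sqrt p$ are bounded by a fixed power of $p$.
\item[(II)] $K\ge p^{1/2+\epsilon}$ for a fixed $\epsilon\in(0,1/2]$.
\item[(III)] The LWE assumption holds.
\end{enumerate}
Condition (I) allows the unlabeled sample and the separation to be arbitrarily large polynomials. Condition (II) describes problems with many clusters, and includes $K=p$.

We begin with the upper bounds, which follow from standard arguments.

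\begin{theorem}\label{upper}
Under (I), the partition can be recovered exactly with probability tending to one, uniformly over $\cM(p,K,\Delta)$, in each of the following ways:
\begin{enumerate}
\item[(a)] by Algorithm 1, with $3Kp$ nonadaptive pairwise queries;
\item[(b)] efficiently, with $\lceil2p\log_2(5K)\rceil$ general queries;
\item[(c)] efficiently and with no query, if $A$ is known;
\item[(d)] with unlimited computation and no query, if $n\ge K^2p^2$ and $\Delta\ge200K^2\sqrt p$.
\end{enumerate}
\end{theorem}

By parts (c) and (d), in the regime of (d) the expert is needed only to make the search for the metric tractable. Our main result shows that this help cannot be obtained at a lower order of cost than in part (a).

\begin{theorem}\label{main}
Assume (I)--(III). For large $p$, every mixture $P_a$ of Section \ref{family} belongs to $\cM(p,K,\Delta)$. There are constants $c,C>0$, depending only on $\epsilon$, such that every efficient procedure with $B\le cKp$ adaptive pairwise queries satisfies
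\[
\mathbb P\left(\ARI\le C/K\right)\to1 .
\]
Hence, on $\cM(p,K,\Delta)$, efficient procedures have pairwise query complexity $\Theta(Kp)$, both for exact recovery and for attaining any fixed positive ARI.
\end{theorem}

Theorem \ref{main} restricts only the running time and the budget. It covers entropy-based selection, neighborhood propagation, inferred constraints and low-rank penalties, and in particular any polynomial-time implementation of the method of \cite{deng}. The transition is abrupt, since a constant factor in the budget separates a vanishing ARI from exact recovery. Neither constant depends on the power of $p$ in (I). Increasing the unlabeled sample from $6Kp$ to any polynomial size therefore leaves the order of the threshold unchanged.

Two variants are immediate. First, all labels under $\mathbb P$ satisfy $|\ell_i|\le K\sqrt{\log n}$ with probability tending to one, so the other components can be deleted. In terms of the actual number $K'$ of components, the bounds are thus $\Omega(K'p/\sqrt{\log n})$ and $3K'p$. Second, a procedure can generate irrelevant Gaussian features by itself. If (I)--(III) hold in dimension $p_1$ and polynomially many such features are appended, then $cKp_1$ queries remain necessary, even when the relevant features are disclosed. For $K=p^\kappa$ with $0<\kappa\le1/2$, taking $p_1=\lfloor K^{2/(1+2\epsilon)}\rfloor$ gives the lower bound $\Omega(K^{3-4\epsilon})$.

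Next we ask how much richer feedback can achieve.

\begin{theorem}\label{general}
Assume (I)--(III). There is a constant $C$, depending only on $\epsilon$, such that for every efficient procedure with $B$ adaptive general queries, with $\mathbb P$-probability tending to one,
\begin{enumerate}
\item[(a)] a partition returned by the procedure has $\ARI\le C\,2^{CB/p}/K$;
\item[(b)] a unit vector $\hat v$ returned by the procedure has $(\hat v^\top w)^2/\|w\|^2\le C(B+p^\epsilon)/p$.
\end{enumerate}
\end{theorem}

Together with Theorem \ref{upper}(b), part (a) gives the complexity $\Theta(p\log K)$ for general queries. Changing the form of the question can thus save a factor of order $K/\log K$, which no choice of pairs can do. Part (b) concerns the metric itself. The whole unlabeled sample enters this bound as only $p^\epsilon$ additional answers.

Part (b) also applies when the expert distinguishes only two classes, each of which is a union of components.

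\begin{corollary}\label{two}
Assume (I)--(III), $n\ge K^2p^2$ and $\Delta\ge200K^2\sqrt p$. Under $\mathbb P$, let the classes be $\{i:\ell_i\ge1\}$ and $\{i:\ell_i\le0\}$. With probability tending to one, the classes are linearly separable, and an unrestricted procedure recovers them exactly with $\lceil\log_2n\rceil$ same-class queries. There is a constant $c>0$ such that every efficient procedure with at most $cp$ general queries misclassifies more than $n/10$ instances, under either naming of the classes, with probability tending to one.
\end{corollary}

\section{Discussion}

We have shown that the supervision needed for metric learning can be governed entirely by computation. On well-separated mixtures with many clusters, unrestricted procedures need no constraints, while efficient ones need the same order as passive learning. Random pairs are therefore optimal up to a constant among efficient methods on this class.

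The result is a conditional worst-case statement, and its constants are not optimized. It does not conflict with the empirical gains reported in \cite{deng}. It shows that a proof of more than a constant gain must use structure beyond Gaussian clusters, large separation and a low-rank signal. A diagonal or sparse metric is one candidate. For $K\le\sqrt p$, our lower bound of nearly $K^3$ does not in general match the upper bound $3Kp$. We leave the exact order in that range open.

\appendix
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\setcounter{subsection}{0}
\section*{Supplementary Materials}

Throughout, $p$ is sufficiently large. From Section \ref{facts} on we assume (I)--(III) and put
\[
m=\lfloor\epsilon r/16\rfloor,\qquad k=\lceil\log n\rceil=O(\log p).
\]
Note that $M\ge p^\epsilon/\log p$. Constants in $O(\cdot)$ may depend on the power in (I), whereas $C_0,C_1,C_2$ depend only on $\epsilon$.

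\subsection{Proof of Theorem \ref{upper}}\label{pfupper}

By the chi-square tail bound, with probability tending to one we have $\|x_i-\mu_{\ell_i}\|_A\le2\sqrt p$ for all $i$. The $A$-distances are then at most $4\sqrt p$ within clusters and at least $\Delta-4\sqrt p$ between clusters. This proves (c).

For (a), the number of must-links is binomial with mean at least $3p$, so it is at least $2p$ with probability tending to one. Given the labels, the kept differences are independent $N(0,2\Sigma)$ vectors. The singular values of an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$ \cite{ds}. Hence $\Sigma/16\preceq\hat\Sigma\preceq4\Sigma$ with probability tending to one. The $\hat A$-distances are then at most $16\sqrt p$ within clusters and at least $18\sqrt p$ between clusters.

For (b), the expert transmits the lexicographic rank of the set of kept pairs. There are at most $\binom{3Kp}{2p}\le(5K)^{2p}$ such sets.

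For (d), let $\lambda(v)$ be the length of a shortest interval that contains at least $n/(3K)$ of the numbers $v^\top x_i$. Slabs have VC dimension $O(p)$. By the VC uniform law of large numbers \cite[Section 8.3]{hdp}, their empirical and true probabilities differ uniformly by $O_P(\sqrt{p/n})=o_P(1/K)$. Some component has weight at least $\sum_\ell\omega_\ell^2\ge1/K$, so some interval of length $2\|v\|_\Sigma$ has probability at least $0.68/K$. The density of $v^\top x$ is at most $(2\pi)^{-1/2}/\|v\|_\Sigma$, so every interval of length $\|v\|_\Sigma/(2K)$ has probability below $0.2/K$. Thus, with probability tending to one,
\[
\|v\|_\Sigma/(2K)\le\lambda(v)\le2\|v\|_\Sigma\qquad\text{for all }v .
\]
Choose any positive definite $\hat\Sigma$ that satisfies this semialgebraic condition in place of $\Sigma$, and put $\hat A=\hat\Sigma^{-1}$. The norms of $\hat\Sigma$ and $\Sigma$ agree within a factor $4K$, and hence so do those of $\hat A$ and $A$. The $\hat A$-distances are at most $16K\sqrt p$ within clusters and at least $49K\sqrt p$ between clusters, so thresholding recovers the partition. \qed

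\subsection{Discrete Gaussian estimates}\label{facts}

We use three standard consequences of Poisson summation. For any lattice $L$, any shift $t$ and $\tau\ge1$,
\begin{equation}\label{poisson}
\varphi_\tau(L+t)\le\varphi_\tau(L),\qquad \varphi_\tau(\Z)\ge\tau,\qquad \varphi_\tau(\Z+t)=\tau\{1+O(e^{-\pi\tau^2})\}.
\end{equation}

\begin{lemma}\label{gauss}
Let $z\sim D_{\Z^r,\tau}$ with $\tau\ge10$, in any dimension $r$.
\begin{enumerate}
\item[(a)] If $\|v\|\le1$, then $E(v^\top z)^2\le\tau^2/(2\pi)$ and $P(|v^\top z|\ge t)\le2e^{-\pi t^2/\tau^2}$ for $t\ge0$.
\item[(b)] $P(\|z\|>\tau\sqrt r)\le e^{-r}$.
\item[(c)] If $W\succeq0$, then $Ee^{-\pi z^\top Wz}\le\exp\{\pi(r/\tau^2+\tr W)/12\}\det(I+\tau^2W)^{-1/2}$.
\item[(d)] If $V$ is a subspace of dimension at most $r/2$, then $P\{\dist(z,V)\le\tau\sqrt r/10\}\le e^{-r/10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Completing the square and using (\ref{poisson}) gives $Ee^{2\pi u^\top z}\le e^{\pi\tau^2\|u\|^2}$, which implies (a). For (b), apply Markov's inequality to
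\[
Ee^{\pi\|z\|^2/(2\tau^2)}=\{\varphi_{\sqrt2\tau}(\Z)/\varphi_\tau(\Z)\}^r\le1.5^r .
\]
For (c), let $Q=I/\tau^2+W$. By Jensen's inequality, the integral of $e^{-\pi x^\top Qx}$ over the unit cube centered at $z$ is at least $e^{-\pi z^\top Qz-\pi\tr Q/12}$. Sum over $z\in\Z^r$ and divide by $\varphi_\tau(\Z^r)\ge\tau^r$. For (d), use (c) with $\tau^2W$ equal to the projection onto $V^\perp$. Markov's inequality gives the bound $e^{\pi r/100}e^{\pi r/600}2^{-r/4}\le e^{-r/10}$.
\end{proof}

By (a) and Markov's inequality, the conditioning event in the definition of $\Pi$ has probability at least $1-2/\pi$. Thus, as measures,
\begin{equation}\label{prior}
\Pi\le3D_{\Z^r,M}.
\end{equation}
On the support of $\Pi$ we have $\|a\|\le K$ and $\sigma\le\Gamma\le\{1+o(1)\}K/2$. By (\ref{params}) and (\ref{poisson}),
\[
\sum_\ell\omega_\ell^2=\frac{\varphi_{\Gamma/\sqrt2}(\Z)}{\varphi_\Gamma(\Z)^2}=\frac{1+o(1)}{\sqrt2\,\Gamma}\ge\frac1K,
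\qquad
\|\mu_{\ell+1}-\mu_\ell\|_A^2=\frac{2\pi\sigma^2\|w\|^2}{\beta^2\Gamma^2}\ge\Delta^2 .
\]
This proves the claim $P_a\in\cM(p,K,\Delta)$ of Theorem \ref{main}.

\subsection{The decoupling lemma}

For any $a$ and $X$, define $\ell_i(a)=\lfloor w^\top x_i+1/2\rfloor$, and let $\cS(a)$ be the set of pairs with $\ell_i(a)=\ell_j(a)$. In every experiment other than $\mathbb P$, the labels are $\ell_i(a)$, and the expert computes the mixture parameters from (\ref{params}).

\begin{lemma}\label{decouple}
There is a law $\mathbb Q$ of $(a,X)$ with the following properties.
\begin{enumerate}
\item[(a)] The vector $a\sim\Pi$ is independent of $X$.
\item[(b)] Given the residues $t_i=x_i\bmod\Z^p$, the $x_i$ are independent with laws $D_{\Z^p+t_i,\sigma}$.
\item[(c)] Every event $\cE$ that is decided from $a$, $X$ and the labels by randomized polynomial-size circuits satisfies $\mathbb P(\cE)\le\exp(p^\epsilon)\,\mathbb Q(\cE)+o(1)$.
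\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=\lceil p^{\epsilon/2}\rceil$. Choose a constant $\gamma$ such that $\alpha=d^{-\gamma}\le(pnK\Delta)^{-1}$, and take $q$ from the LWE assumption. Then $q^d\le\exp(p^\epsilon)$. Independently draw $a\sim\Pi$, errors $e_i\sim G_\beta$, vectors $\xi_i\sim G_\alpha^{\otimes r}$, uniform vectors $b_i\in\Z_q^d$ and a uniform matrix $S\in\Z_q^{d\times r}$. Each of the four experiments below defines $t_i\in\T^p$ and then draws $x_i\sim D_{\Z^p+t_i,\sigma}$ independently.
\begin{itemize}
\item[$\mathbb P_1$:] $t_i=(u_i,\ e_i-a^\top u_i)$, with independent uniform $u_i\in\T^r$.
\item[$\mathbb P_2$:] $t_i=(u_i,\ e_i-a^\top u_i)$, with $u_i=S^\top b_i/q+\xi_i$.
\item[$\mathbb P_3$:] $t_i=(u_i,\ e_i-b_i^\top s_0/q)$, with $u_i$ as in $\mathbb P_2$ and $s_0=Sa\bmod q$.
\item[$\mathbb Q$:] as in $\mathbb P_3$, but with $s_0$ uniform in $\Z_q^d$ and independent of the other variables.
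\end{itemize}
Properties (a) and (b) hold by construction. For (c), we compare consecutive experiments.

Under $\mathbb P_1$, the number $j_i=w^\top x_i-e_i$ is an integer. The change of variables from $u_i$, $e_i$ and the integer shift of $x_i$ to $(x_i,j_i)$ is a bijection with unit Jacobian. The density of $(x_i,j_i)$ is therefore
\[
\beta^{-1}\varphi_\beta(w^\top x-j)\,\varphi_\sigma(x)/\varphi_\sigma(\Z^p+x).
\]
By (\ref{poisson}), this law is within $O(pe^{-\pi\sigma^2})=o(1/n)$ of $P_a$ in total variation. Moreover, $j_i=\ell_i(a)$ for all $i$ unless some $|e_i|\ge1/2$, which has probability at most $2ne^{-\pi\Delta^2/4}=o(1)$. Hence $\mathbb P(\cE)=\mathbb P_1(\cE)+o(1)$.

The experiments $\mathbb P_1$ and $\mathbb P_2$ apply the same efficient randomized map to the matrix with rows $u_i^\top$. This map samples $a$ itself, so it can also decide $\cE$. Replace the $r$ columns of the matrix one at a time. A single replacement is an LWE challenge, because the other columns can be generated from the $b_i$ with fresh secrets, or uniformly. Hence $|\mathbb P_1(\cE)-\mathbb P_2(\cE)|\le r\,d^{-\omega(1)}=o(1)$.

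Under $\mathbb P_2$, the last coordinate of $t_i$ equals $e_i-a^\top\xi_i-b_i^\top Sa/q$ modulo one. Given $a$, $S$ and all $b_i$ and $\xi_i$, the experiments $\mathbb P_2$ and $\mathbb P_3$ differ only by a shift of $e_i$ by $a^\top\xi_i$. Their total variation distance is therefore at most $\sum_iE|a^\top\xi_i|/\beta\le n\alpha K\Delta\le1/p$.

Finally, $\mathbb Q(\cE)\ge\mathbb Q(\cE,\ s_0=Sa\bmod q)=q^{-d}\,\mathbb P_3(\cE)$.
\end{proof}

\subsection{A small-ball estimate for all forests}

This section does not use the LWE assumption. Write $\nu_0=D_{\Z^r,\sigma}$.

\begin{lemma}\label{step}
Let $a_1,\dots,a_s$ lie in the support of $\Pi$, where $0\le s<k$. Put
\[
L=\{z\in\Z^r:a_1^\top z=\dots=a_s^\top z=0\},\qquad \nu=D_{L,\sigma}.
\]
Then $E_{a\sim\Pi}\left[\nu\{z:a^\top z=0\}^m\right]\le(C_0/K)^m$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\nu$ has a small density relative to $\nu_0$.} By Lemma \ref{gauss}(b), the ball $\|z\|\le h$ has $\nu_0$-mass at least $1/2$. On this ball $|a_u^\top z|\le K\sqrt r/2$ for each $u$, so the ball meets at most $(Kp)^k$ cosets of $L$. By (\ref{poisson}), each coset has mass at most $\nu_0(L)$. Therefore
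\begin{equation}\label{dense}
1/\nu_0(L)\le e^{O(\log^2p)},\qquad \nu\le e^{O(\log^2p)}\nu_0 .
\end{equation}

\emph{Step 2: Fourier inversion.} Let $\phi(t)=Ee^{2\pi\mathrm itz}$ for $z\sim D_{\Z,\sigma}$. By Poisson summation, $\phi>0$. Pair each even integer with its successor. The smaller masses of these pairs sum to at least $1/2-1/\sigma\ge1/4$. The triangle inequality then gives
\[
\phi(t)\le1-(1-|\cos\pi t|)/2\le\exp\{-\dist(t,\Z)^2\}.
\]
With $\Phi(y)=\prod_j\phi(y_j)$, the characteristic function of $\nu$ is
\[
f(y)=E_\nu e^{2\pi\mathrm iy^\top z}=\frac1{\nu_0(L)}\int_{[0,1]^s}\Phi\Big(y+\sum_u\vartheta_ua_u\Big)\,d\vartheta\ \ge0 .
\]
Define the additive group $H=\Z^r+\spn(a_1,\dots,a_s)$, and let $R=\log^2p$. By (\ref{dense}), $f(y)\le e^{O(\log^2p)-R^2}\le1/K$ whenever $\dist(y,H)>R$.

Let $\Theta(a)=\{\theta\in\T:\dist(\theta a,H)\le R\}$. Let $N(a)\le h$ be the largest size of a subset of $\Theta(a)$ with mutual distances at least $1/h$. Then $N(a)$ arcs of radius $1/h$ cover $\Theta(a)$. Put $J(a)=E_\nu\varphi_h(a^\top z)$. Since $f\ge0$, the arc centered at $\theta_0$ satisfies
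\begin{align*}
\int_{|\theta-\theta_0|\le1/h}f(\theta a)\,d\theta
&\le e^\pi\int_\R f(\theta a)e^{-\pi h^2(\theta-\theta_0)^2}d\theta\\
&=\frac{e^\pi}hE_\nu\left[e^{2\pi\mathrm i\theta_0a^\top z}\varphi_h(a^\top z)\right]\le\frac{e^\pi}hJ(a).
\end{align*}
Consequently,
\begin{equation}\label{split}
\nu\{z:a^\top z=0\}=\int_0^1f(\theta a)\,d\theta\le\frac1K+\frac{e^\pi}hN(a)J(a).
\end{equation}

\emph{Step 3: moments of $N$.} Let $t$ be an integer with $2\le t\le h$, and suppose that $N(a)\ge t$. Two of the separated points differ by some $\theta\in[1/h,1/t]$, and then $\dist(\theta a,H)\le2R$. Since the $a_u$ are integer vectors, there is $\vartheta\in[0,1]^s$ with $\dist(\theta a-\sum_u\vartheta_ua_u,\Z^r)\le2R$.

Round $\theta$ to a grid of mesh $1/K$ in $[1/h,1/t]$, and each $\vartheta_u$ to a grid of mesh $1/(kK)$. All the vectors have norm at most $K$, so the distance grows by at most $2$. We obtain a list of $e^{O(\log^2p)}$ pairs $(\theta,y)$, which does not depend on $a$, such that $\dist(\theta a-y,\Z^r)\le3R$ for one of them. For that pair, at least $r/2$ coordinates of $\theta a-y$ lie within $\eta=5R/\sqrt r$ of an integer.

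Fix $(\theta,y)$ and a coordinate $j$. The set $U=\{x\in\R:\dist(\theta x-y_j,\Z)\le\eta\}$ is a union of intervals of length $2\eta/\theta$ with period $1/\theta$. Each interval contains at most $1+2\eta/\theta$ integers. Since $\eta\le1/4$, the maxima of $\varphi_M$ on these intervals sum to at most $2\sum_{i\ge0}\varphi_M(i/(2\theta))\le2(1+\theta M)$. Hence
\begin{align*}
D_{\Z,M}(U)&\le\frac{2(1+\theta M)(1+2\eta/\theta)}M
\le\frac2t+\frac2M+\frac{4\eta h}M+4\eta\\
&\le\frac2t+O(p^{-\epsilon}\log^4p)\le3t^{-\epsilon}.
\end{align*}
The last step uses $t^{-\epsilon}\ge h^{-\epsilon}\ge p^{-\epsilon/2}/\log p$. The coordinates are independent under $D_{\Z^r,M}$. By (\ref{prior}) and a union bound over the list and over sets of coordinates,
\[
\Pi(N\ge t)\le e^{O(\log^2p)}\,2^r(3t^{-\epsilon})^{r/2}\le(16t^{-\epsilon})^{r/2}.
\]
For $t\ge t_0=16^{2/\epsilon}$, this is at most $t^{-\epsilon r/4}\le t^{-4m}$. Thus
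\begin{equation}\label{Nmom}
EN^{2m}\le t_0^{2m}+\sum_{t>t_0}t^{-2m}\le(t_0+1)^{2m}.
\end{equation}

\emph{Step 4: moments of $J$.} Let $z_1,\dots,z_{2m}\sim\nu$ be independent of each other and of $a$, so that $EJ^{2m}=E\prod_t\varphi_h(a^\top z_t)$. Call an index $t$ regular if $\|z_t\|\le h$ and $\dist(z_t,\spn(z_1,\dots,z_{t-1}))\ge h/10$. Let $Z$ be the matrix whose rows are the regular vectors, and let $g$ be their number. Gram--Schmidt orthogonalization gives $\det(ZZ^\top)\ge(h/10)^{2g}$. For $W=Z^\top Z/h^2$, it follows that
\[
r/M^2+\tr W\le3m,\qquad \det(I+M^2W)\ge(M/10)^{2g}.
\]
Bound the factors with irregular indices by one. Lemma \ref{gauss}(c) and (\ref{prior}) give
\[
E_a\prod_t\varphi_h(a^\top z_t)\le3e^m(10/M)^g .
\]
By (\ref{dense}) and Lemma \ref{gauss}(b) and (d), each index is irregular with probability at most $e^{O(\log^2p)}(e^{-r}+e^{-r/10})\le1/M$, given the earlier vectors. Hence
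\begin{equation}\label{Jmom}
EJ^{2m}\le3e^m(11/M)^{2m}\le(20/M)^{2m}.
\end{equation}

Apply the Minkowski and Cauchy--Schwarz inequalities to (\ref{split}), and use (\ref{Nmom}), (\ref{Jmom}) and $hM=K$. The lemma follows with $C_0=1+20e^\pi(t_0+1)$.
\end{proof}

Put $C_1=e^4C_0$. Call $X$ \emph{good} if every forest $F$ on $\{1,\dots,n\}$ with $m$ edges satisfies
\[
\Pi\{a:F\subseteq\cS(a)\}\le(C_1/K)^m .
\]

\begin{lemma}\label{forest}
$\mathbb Q(X\text{ is good})\ge1-e^{-m}$.
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_k\sim\Pi$ be independent, and let $L_s$ be the lattice of integer vectors orthogonal to $a_1,\dots,a_s$. Since $\nu_0(L_{s+1})=\nu_0(L_s)\,D_{L_s,\sigma}\{z:a_{s+1}^\top z=0\}$, applying Lemma \ref{step} $k$ times gives
\[
E\,\nu_0(L_k)^m\le(C_0/K)^{km}.
\]

Fix a forest $F$ with $m$ edges, and condition on $a_1,\dots,a_k$ and on all residues $t_i$. Root each tree and reveal the instances, parents before children. For a child $i$, write $x_i=(t'+z,\ x_{ip})$ with $t'\in[0,1)^r$ and $z\in\Z^r$. Then
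\[
\ell_i(a_s)=a_s^\top z+\lfloor a_s^\top t'+x_{ip}+1/2\rfloor .
\]
Given the revealed instances and $x_{ip}$, agreement with the parent under all of $a_1,\dots,a_k$ confines $z$ to at most one coset of $L_k$. By Lemma \ref{decouple}(b) and (\ref{poisson}), this has probability at most $\varphi_\sigma(L_k)/\varphi_\sigma(\Z^r+t')\le2\nu_0(L_k)$. There are $m$ children, so
\[
E_X\left[\Pi\{a:F\subseteq\cS(a)\}^k\right]\le2^m(C_0/K)^{km}.
\]
By Markov's inequality, $F$ violates the required bound with probability at most $2^me^{-4km}$. There are at most $n^{2m}\le e^{2km}$ forests, and a union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Call an output $\hat\cS$ \emph{$\delta$-informative} for a set of pairs $\cS$ if $|\hat\cS\cap\cS|\ge\max(\delta|\hat\cS|/2,\ 4m^2)$.

\begin{lemma}\label{extend}
Fix a good $X$, a set of pairs $\hat\cS$, and a forest $F$ with $j\le m$ edges. Then
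\[
\Pi\{a:F\subseteq\cS(a)\text{ and }\hat\cS\text{ is $\delta$-informative for }\cS(a)\}\le(C_1/K)^m(4/\delta)^{m-j}.
\]
\end{lemma}

\begin{proof}
We may assume that $\hat\cS$ is nonempty. Append to $F$ a sequence of $m-j$ uniform pairs from $\hat\cS$, drawn independently of each other and of $a$. Since $X$ is good, the result is an $m$-edge forest contained in $\cS(a)$ with probability at most $(C_1/K)^m$.

Now fix an $a$ in the displayed event. At each step the current forest touches at most $2m$ vertices, so fewer than $2m^2$ pairs repeat an edge or close a cycle. At least half of $\hat\cS\cap\cS(a)$ therefore extends the forest inside $\cS(a)$, and the step succeeds with probability at least $\delta/4$. All steps succeed with probability at least $(\delta/4)^{m-j}$. Comparing the two bounds proves the lemma.
\end{proof}

We first relate the ARI to informativeness under $\mathbb P$. Lemma \ref{gauss}(a) gives $E(\ell_i^2\mid a)\le\Gamma^2/(2\pi)\le K^2/20$. With probability tending to one, at least $n/2$ instances therefore lie in the $2K+1$ clusters with $|\ell|\le K$. By convexity, this implies $|\cS|\ge n^2/(20K)$. On this event, if $\ARI>\delta\ge160/K$, then (\ref{ari}) gives both $|\hat\cS\cap\cS|\ge\delta|\hat\cS|/2$ and $|\hat\cS\cap\cS|\ge4n^2/K^2\ge4m^2$.

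Let $\cE_\delta$ be the event that the output is $\delta$-informative for the true partition. It can be decided efficiently from $a$, $X$ and the labels, by running the procedure and answering its queries. For $\delta\ge160/K$, Lemma \ref{decouple} yields
\begin{equation}\label{reduce}
\mathbb P(\ARI>\delta)\le\exp(p^\epsilon)\,\mathbb Q(\cE_\delta)+o(1).
\end{equation}
This inequality holds for pairwise and for general queries.

Put $C_2=4eC_1\ge160$ and $\delta=C_2/K$. Under $\mathbb Q$, fix a good $X$ and the coins of the procedure. The law of $a$ is still $\Pi$, and the procedure is a decision tree of depth at most $B$. We may assume that it never queries two instances already connected by must-links, since that answer is known. The must-links along each branch then form a forest.

Cut each branch at its $m$th must-link. A terminal node of the cut tree is determined by the positions of its positive answers, so at most $\binom Bj$ terminal nodes have $j$ must-links. The probability of reaching such a node and returning a $\delta$-informative output is at most
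\[
(C_1/K)^m(4/\delta)^{m-j}=e^{-m}(eC_1/K)^j .
\]
For $j<m$ the node has a fixed output, and this is Lemma \ref{extend}. For $j=m$ it follows from the goodness of $X$. Summing over the nodes and using Lemma \ref{forest}, we get
\[
\mathbb Q(\cE_\delta)\le e^{-m}+e^{-m}\sum_{j\le m}\binom Bj\left(\frac{eC_1}K\right)^j\le e^{-m}+\exp\left(-m+\frac{eC_1B}K\right).
\]
This is at most $2e^{-m/2}$ if $B\le Km/(2eC_1)$. Since $m\ge\epsilon p/20$ and $p^\epsilon=o(m)$, inequality (\ref{reduce}) proves the theorem with $c=\epsilon/(40eC_1)$ and $C=C_2$. \qed

\subsection{Proof of Theorem \ref{general}}

Under $\mathbb Q$, once $X$ and the coins are fixed, the procedure has at most $2^B$ possible outputs.

For (a), take $\delta=C_22^{B/m}/K$. Lemma \ref{forest}, and Lemma \ref{extend} with the empty forest, give
\[
\mathbb Q(\cE_\delta)\le e^{-m}+2^B\left(\frac{4C_1}{\delta K}\right)^m=2e^{-m}.
\]
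The claim follows from (\ref{reduce}) and $m\ge\epsilon p/20$.

For (b), let $t>0$ satisfy $t^2=1000(B+p^\epsilon)/p$. We may assume $t\le1$. Fix a unit vector $v=(v',v_p)$. If $|v^\top w|\ge t\|w\|$, then either $\|a\|\le M\sqrt r/10$, or
\[
|a^\top v'|\ge tM\sqrt r/10-1\ge tM\sqrt r/20 .
\]
By (\ref{prior}) and Lemma \ref{gauss}(a) and (d), this has probability at most $3e^{-r/10}+6e^{-\pi t^2r/400}$. A union bound over the outputs and Lemma \ref{decouple} give
\[
\mathbb P(|\hat v^\top w|\ge t\|w\|)\le e^{B+p^\epsilon}\left\{3e^{-r/10}+6e^{-7(B+p^\epsilon)}\right\}+o(1).
\]
The right side tends to zero, because $B+p^\epsilon\le p/1000$. \qed

\subsection{Proof of Corollary \ref{two}}

All statements in this proof hold with probability tending to one. As shown in the proof of Lemma \ref{decouple}, $\ell_i=\ell_i(a)$ for all $i$. The hyperplane $w^\top x=1/2$ therefore separates the classes.

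For the upper bound, take $\hat A$ from the proof of Theorem \ref{upper}(d). Each distance $\|x_i-x_j\|_{\hat A}$ is within $16K\sqrt p$ of $|\ell_i-\ell_j|\,\|\mu_1\|_{\hat A}$, and $\|\mu_1\|_{\hat A}\ge50K\sqrt p$. An endpoint of a farthest pair thus has an extreme label. Sorting by distance from this endpoint orders the labels monotonically. Binary search against the endpoint then finds the class boundary with $\lceil\log_2n\rceil$ queries.

For the lower bound, let $y_i=1$ if $\ell_i\ge1$ and $y_i=-1$ otherwise. Put $\widetilde X=\sqrt{2\pi}X/\sigma$ and $\zeta=\widetilde Xw/\|w\|$. By (\ref{params}), $\zeta_i$ equals $\{1+o(1)\}\sqrt{2\pi}\,\ell_i/\Gamma$ plus a centered Gaussian of variance $\beta^2/\Gamma^2$. Since $\Gamma\ge\sigma\to\infty$, the variable $\sqrt{2\pi}\,\ell_i/\Gamma$ converges to $N(0,1)$ with sub-Gaussian tails, uniformly in $a$. Hence $y^\top\zeta/n\to\sqrt{2/\pi}$ and $\|\zeta\|^2/n\to1$ in probability. The restriction of $\widetilde X$ to $w^\perp$ is a standard Gaussian matrix, and $n/p\to\infty$. The singular value bound of Section \ref{pfupper} thus gives $\|\widetilde X\|_{\mathrm{op}}^2\le\{2+o(1)\}n$.

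Suppose that the output $\hat y\in\{\pm1\}^n$ differs from $y$, or from $-y$, in at most $n/10$ places. By the Cauchy--Schwarz inequality,
\[
|\hat y^\top\zeta|\ge\{\sqrt{2/\pi}-2/\sqrt{10}-o(1)\}n\ge0.15n,\qquad \|\widetilde X^\top\hat y\|\le1.5n .
\]
The unit vector $\hat v$ along $\widetilde X^\top\hat y$ is efficiently computable and satisfies $|\hat v^\top w|\ge\|w\|/10$. By Theorem \ref{general}(b), this has vanishing probability when $B\le cp$ and $c$ is small enough. \qed

\end{document}
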